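# On the Best Time to Stop the Robbins-Monro Procedure

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Robbins and Monro [14] considered the problem of locating the root $\theta$ of $M(x)=\alpha$, where $M(x)$ is the unknown mean of an observable random variable $Y(x)$. Their procedure (RM) starts from a constant $x_1$ and sets

$$x_{n+1}=x_n+a_n(\alpha-y_n),\tag{1.1}$$

where, given the past, $y_n$ is distributed as $Y(x_n)$.

Suppose that $a_n=A/n$, that $M$ has slope $H$ at $\theta$, that $Y(\theta)$ has variance $\sigma^2$, and that $a=AH>\frac12$. Let $K$ be the upper $\gamma$ point of the standard normal distribution. Sielken [15] stopped RM so that the final iterate is within $d$ of $\theta$ with probability tending to $1-2\gamma$ as $d\to0$. His number of steps is asymptotic to

$$\frac{a^2}{2a-1}\,n_d,\qquad n_d=\frac{K^2\sigma^2}{H^2d^2}.\tag{1.2}$$

He called the rule asymptotically efficient because (1.2) is the fixed sample size that RM needs when $H$ and $\sigma$ are known.

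The validity of such rules was studied further by McLeish [12] and by Glynn and Whitt [8]. Blanchet, Glynn, and Yang [4] treat rules with random limits, and Aolaritei, Lévy, Bach, and Jordan [3] give nonasymptotic guarantees. These rules stop when an estimate or bound for the size of the error becomes small. It is also known that the factor $a^2/(2a-1)$ can be removed by changing the procedure, either through estimated gains [16] or through averaging [13].

This paper keeps the recursion, still reports the current iterate, and asks a question which seems not to have been considered: is Sielken's rule the best *among stopping times*? Rules are compared by a bound on the number of steps that holds with probability tending to one. The lower bounds are proved for linear $M$ with normal errors, and for rules that see the iterates and are told the slope and the variance. The improved rules are valid for nonlinear $M$ and nonnormal errors.

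In this sense (1.2) cannot be improved if $a\le2$, and it can be improved if $a>2$. As $a\to\infty$, when Sielken's factor grows like $a/2$, the best factor is

$$1+\frac{\log(c_\gamma a)+1+o(1)}{a}$$

with an explicit constant $c_\gamma$. This expansion is achieved by waiting for a change of sign of $\sum(y_j-\alpha)$.

Section 5 answers the same question for gains $An^{-\kappa}$, $\frac12<\kappa<1$, in $p$ dimensions, under slightly stronger smoothness conditions. For $p\le3$ a suitably stopped iterate is as accurate as the average. For $p=4$ the best performance is given exactly by a differential equation involving Newtonian capacity.

## 2. Notation

Let $x$ and $Y(x)$ take values in $\mathbb R^p$, let the distribution of $Y(x)$ be measurable in $x$, and put $Z(x)=Y(x)-M(x)$. The following conditions are used throughout:

C1: $x_n\to\theta$ with probability one.

C2: $M(x)=\alpha+H(x-\theta)+o(|x-\theta|)$, where the eigenvalues of $H$ have positive real parts.

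C3: The covariance matrix of $Z(x)$ is $\Sigma+o(1)$ as $|x-\theta|\to0$, where $\Sigma$ is positive definite.

C4: On some neighborhood of $\theta$, each moment of $|Z(x)|$ is bounded.

One of the following is used in addition:

C5: $p=1$, $\Sigma=\sigma^2$, $a_n=A/n$, and $a=AH>\frac12$.

C6: $a_n=An^{-\kappa}$ with $A>0$ and $\frac12<\kappa<1$, and the remainders in C2 and C3 are $O(|x-\theta|^2)$ and $O(|x-\theta|)$ respectively.

The conditions of [15] imply C1–C5. In the *normal linear model*, $Y(x)$ is $N(\alpha+H(x-\theta),\Sigma)$ and only $\theta$ is unknown.

Stopping times refer to $\mathcal F_n=\sigma(x_1,\dots,x_n)$, and the point reported at time $N$ is $x_N$. Write $Z_n=y_n-M(x_n)$ and $\bar x_n=(x_1+\dots+x_n)/n$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Phi(K)=1-\gamma$ with $0<\gamma<\frac12$. The letter $C$ denotes constants.

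## 3. The Number of Steps Needed for a Bounded Length Confidence Interval

Assume C5. Call $r>0$ *attainable* if, in the normal linear model, there are stopping times $N_d$ such that, for every $\theta$,

$$\lim_{d\to0}P_\theta(N_d\le rn_d)=1,\qquad \liminf_{d\to0}P_\theta(|x_{N_d}-\theta|\le d)\ge1-2\gamma .$$

Let $r(a)$ be the infimum of the attainable numbers. The stopping times may depend on $H$ and $\sigma$. This knowledge takes the place of Sielken's auxiliary observations, which he uses only to estimate these two constants.

The proposed rule is as follows. Put $S_k=\sum_{j<k}(y_j-\alpha)$. For $m\le m'$, let

$$N(m,m')=\min\bigl(m',\ \inf\{k>m:S_kS_m\le0\}\bigr).$$

Under C5, summation of (1.1) gives

$$k(x_{k+1}-\bar x_k)=-AS_{k+1},\tag{3.1}$$

so the rule waits for the iterate to cross its running mean. Kesten [10] used changes of sign of the individual terms $y_j-\alpha$ for a different purpose, the adjustment of the gains.

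To choose $m$ and $m'$, let $B$ be a standard Brownian motion. For $b>0$ and $0<t\le1$, define

$$D_t=\frac{a-1}{\sqrt{2a-1}}\,t^{-a}B(t^{2a-1}),\qquad g(t,z)=\Phi\bigl(\sqrt t\,(b-z)\bigr)-\Phi\bigl(-\sqrt t\,(b+z)\bigr).$$

For $0<\rho\le1$, let $\tau_\rho$ be the smaller of 1 and the first $t\ge\rho$ with $B(t^{2a-1})=0$. The expectation $Eg(\tau_\rho,D_{\tau_\rho})$ is continuous in $(a,\rho,b)$ and increases strictly from 0 to 1 with $b$. Hence it equals $1-2\gamma$ at $b=K\sqrt R$ for a unique $R=R(a,\rho)$. The function $R$ is continuous, and $R(a,1)=a^2/(2a-1)$.

**Theorem 1.** *Suppose that* C1–C5 *hold. Let $m_d\le m_d'$ be integers, possibly random, with $m_d/n_d\to\rho R(a,\rho)$ and $m'_d/n_d\to R(a,\rho)$ in probability. Then*

$$\lim_{d\to0}P\bigl(|x_{N(m_d,m_d')}-\theta|\le d\bigr)=1-2\gamma .$$

**Theorem 2.** *If $\frac12<a\le2$, then $r(a)=a^2/(2a-1)$. If $a>2$ and $(a-1)^{-1/a}\le\rho<1$, then*

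$$r(a)\le R(a,\rho)<a^2/(2a-1).$$

**Theorem 3.** *Let $c_\gamma=(1-2\gamma)/[\pi K\varphi(K)]$ and $\rho_a=(2c_\gamma a)^{-1/a}$. As $a\to\infty$, both $r(a)$ and $R(a,\rho_a)$ have the expansion*

$$1+\frac{\log(c_\gamma a)+1+o(1)}{a}.\tag{3.2}$$

The improvement does not require knowledge of $H$ or $\sigma$. Under the conditions of [15], compute Burkholder's consistent estimators [5] from the first $\lceil1/d\rceil$ steps and substitute them in $m_d$ and $m_d'$. If $\rho$ is chosen as a continuous function of $a$, Theorem 1 applies. By C2, Sielken's second requirement, $|M(x_N)-\alpha|\le d$, is handled by replacing $d$ with $d/H$. No closed form for $r(a)$ is obtained here when $a>2$.

## 4. Proofs of Theorems 1, 2, and 3

A standard localization is used here and in Section 6. Replace $Y(x)$ outside a small ball about $\theta$ by the normal linear model. Restart the recursion at a time $k_0$ from $x_{k_0}$, or from $\theta$ if $x_{k_0}$ is outside the ball. By C1, the new sequence can be made to agree with the old one with probability as near one as desired.

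For the new sequence, C4 holds on all of $\mathbb R^p$ and $|M(x)-\alpha|\le C|x-\theta|$. The usual quadratic Lyapunov recursion gives C1 and

$$E|x_k-\theta|^2=O(a_k).\tag{4.1}$$

The first $k_0$ terms contribute only $O_P(1)$ to the sums below. These properties may therefore be assumed.

In this section, take $\alpha=0$ and rescale so that $H=\sigma=1$ and $A=a$.

*Proof of Theorem 1.* Take $\theta=0$ and $n=Rn_d$, so that $d\sqrt n=b$. By (3.1), C2, and (4.1), uniformly for $k\le2n$,

$$kx_{k+1}=(1-a)\sum_{j\le k}x_j-a\sum_{j\le k}Z_j+o_P(\sqrt n).$$

The martingale $-n^{-1/2}\sum_{j\le nt}Z_j$ converges weakly to a Brownian motion $W$. The process $n^{-1/2}\sum_{j\le nt}x_j$ is tight by (4.1). Thus $\sqrt n\,x_{[nt]}$ is tight away from $t=0$, and each limit $X$ satisfies

$$X_t=(1-a)\bar X_t+aW_t/t,\qquad \bar X_t=t^{-1}\int_0^tX_s\,ds,\qquad E|X_t|\le Ct^{-1/2}.$$

Put $I_t=W_t/t-\bar X_t$ and $\beta_t=W_t-\int_0^t(W_s/s)\,ds$. The process $\beta$ is a Brownian motion [9], as a computation of covariances shows. Now

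$$X_t-\bar X_t=aI_t,\qquad d(W_t/t)=t^{-1}d\beta_t,\qquad dI_t=t^{-1}(d\beta_t-aI_t\,dt).$$

Since $E|I_t|\le Ct^{-1/2}$ and $a>\frac12$, it follows that $I_t=t^{-a}\int_0^ts^{a-1}d\beta_s$. After a change of time, $(a-1)I_t$ is the process $D_t$, and

$$X_t=D_t-\int_t^\infty s^{-1}d\beta_s.\tag{4.2}$$

By (3.1), $n^{-1/2}S_{[nt]}$ converges jointly with these processes to $-tI_t$. Almost surely $I_\rho\ne0$, and $I$ changes sign immediately after its first zero beyond $\rho$. The continuous mapping theorem therefore shows that $\sqrt n\,x_N$ converges in distribution to $X_\tau$, where $\tau=\tau_\rho$.

By (4.2) and the strong Markov property, the law of $X_\tau$, given $\beta$ up to time $\tau$, is $N(D_\tau,1/\tau)$. Hence $P(|X_\tau|\le b)=Eg(\tau,D_\tau)=1-2\gamma$. ∎

The lower bounds rest on the next lemma. Since $g(t,z)\le b\sqrt t$, the value of $g(t,D_t)$ at $t=0$ is taken to be zero.

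**Lemma 1.** *If $r$ is attainable and $b=K\sqrt r$, then $Eg(\tau,D_\tau)\ge1-2\gamma$ for some stopping time $\tau\le1$ of a filtration in which $\beta$ is a Brownian motion.*

*Proof.* Let $n=\lceil rn_d\rceil$ and $N=\min(N_d,n)$. Give $\theta$ the prior distribution $N(0,1)$. Given $\theta$, the variables $x_j-y_j$ are independent and $N(\theta,1)$. So the posterior distribution given $\mathcal F_k$ is $N(\hat\theta_k,1/k)$, where $\hat\theta_k=k^{-1}\sum_{j<k}(x_j-y_j)$. With $\Delta_k=x_k-\hat\theta_k$, Fatou's lemma gives

$$\liminf Eg(N/n,\sqrt n\,\Delta_N)\ge1-2\gamma .$$

The innovation $\zeta_k=x_k-y_k-\hat\theta_k$ is $N(0,1+1/k)$ and is independent of $\mathcal F_k$. Also

$$\Delta_{k+1}=\Bigl(1-\frac ak\Bigr)\Delta_k+\Bigl(\frac ak-\frac1{k+1}\Bigr)\zeta_k .$$

Solving this recursion shows that $(n^{-1/2}\sum_{k<nt}\zeta_k,\ \sqrt n\,\Delta_{[nt]})$ converges weakly to $(\beta_t,D_t)$, locally uniformly on $(0,1]$.

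Along a subsequence, $N/n$ converges jointly with this pair to some $\tau$. The independence of future increments from the past passes to the limit, so $\beta$ is a Brownian motion in the filtration generated by $\beta$ and $\tau$. The bound $g\le b\sqrt t$ controls the times near zero, and the expectations converge. ∎

*Proof of Theorem 2.* One has $dD_t=t^{-1}[(a-1)\,d\beta_t-aD_t\,dt]$ and $\partial_tg=-g_{zz}/(2t^2)$. Put $\varphi_\pm=\varphi(\sqrt t\,(b\pm z))$. The drift of $g(t,D_t)$ at $D_t=z$ is

$$-\frac atzg_z+\frac{a(a-2)}{2t^2}g_{zz}=\frac a{2\sqrt t}\Bigl[az(\varphi_--\varphi_+)+(2-a)b(\varphi_-+\varphi_+)\Bigr].$$

Since $z(\varphi_--\varphi_+)\ge0$, the process is a bounded submartingale when $a\le2$. Lemma 1 then gives $Eg(1,D_1)\ge1-2\gamma$ for every attainable $r$, that is, $r\ge R(a,1)$. Theorem 1 shows that $R(a,1)$ is attainable.

Now let $a>2$ and $\tau=\tau_\rho$. On $\{\tau=t<1\}$, by (4.2), both $X_1$ and $X_\tau$ are conditionally normal with mean zero. The first variance minus the second is

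$$1+\frac{(a-1)^2}{2a-1}(1-t^{2a-1})-\frac1t .$$

This vanishes at $t=1$, and its derivative $t^{-2}[1-(a-1)^2t^{2a}]$ is negative on $(\rho,1)$. It is therefore positive on $[\rho,1)$. Since $P(\tau<1)>0$, it follows that $P(|X_\tau|\le b)>P(|X_1|\le b)$ for every $b$. Hence $R(a,\rho)<R(a,1)$. ∎

*Proof of Theorem 3.* Put

$$P_b=2\Phi(b)-1,\qquad\varepsilon=\frac{b\varphi(b)}{aP_b},\qquad\eta=a^{-1/4}.$$

The estimates below are uniform for $b$ near $K$. Measure time by $s=(a-\frac12)\log(1/t)$, which runs *down* to zero. Then $U_s=e^sB(e^{-2s})$ is a stationary Ornstein-Uhlenbeck process with generator $f''-uf'$, and $\sqrt t\,D_t=(a-1)(2a-1)^{-1/2}U_s$.

Call $\ell=1-g(t,D_t)/P_b$ the loss. It is at least its value $\ell_0(s)$ at $U_s=0$, which increases with $s$. Taylor's formula and the normal tail bound give

$$\ell_0(s)=\varepsilon s+O\bigl((1+s^2)/a^2\bigr),\qquad \ell\ge1-o(\varepsilon)\ \text{ if }|U_s|>\eta .\tag{4.3}$$

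Let $T$ be the waiting time for a zero of $U$. For a starting point $y\ge0$, the reflection principle gives

$$Q(s,y)=P_y(T>s)=2\Phi\bigl(y/\sqrt{e^{2s}-1}\bigr)-1 .$$

With primes denoting derivatives in $y$, $\partial_sQ=Q''-yQ'$. The mean $q(y)=E_yT$ satisfies

$$q''-yq'=-1,\qquad q'(y)=e^{y^2/2}\int_y^\infty e^{-x^2/2}dx .$$

Both $Q$ and $q$ are increasing and concave in $y$, and $q'(0)=\sqrt{\pi/2}$. From the stationary distribution, $P(T>s)=(2/\pi)\arcsin e^{-s}$, whence $ET=\log2$.

*The upper bound.* Let $s_0=\log(2/\pi\varepsilon)+o(1)$. The rule that waits for a zero from $s=s_0$ onward has expected loss at most

$$\varepsilon E(s_0-T)^++P(T>s_0)+o(\varepsilon)=\varepsilon\bigl[\log(1/\pi\varepsilon)+1+o(1)\bigr].\tag{4.4}$$

*The lower bound.* It will be shown that the right side of (4.4) is a lower bound for every stopping time. Take $s_0=\log(2/\pi\varepsilon)-a^{-1/8}$. Fix a smooth function $\omega\le0$ with $0\le\omega'\le\frac12$, $\omega'=\frac12$ on $[0,1]$, and $\omega'=0$ on $[2,\infty)$. Put $f(s,y)=e^{\eta\omega(y)-C_0\eta s}Q(s,y)$. Then

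$$f''-(y+\eta)f'-\partial_sf=\eta\,e^{\eta\omega-C_0\eta s}\bigl[(2\omega'-1)Q'+(C_0+O(1))Q\bigr].$$

This is nonnegative for a large constant $C_0$, because concavity gives $Q'\le Q$ for $y\ge1$. For $0\le s\le s_0$ and $y=(|u|-\eta)^+$, define

$$J(s,u)=\varepsilon s-\varepsilon q(y)+(1-2\varepsilon\log a)f(s,y).$$

For large $a$, $J\le1$ everywhere and $J=\varepsilon s$ for $|u|\le\eta$. So $J\le\ell+o(\varepsilon)$ by (4.3).

The drift of $J(s,U_s)$ is nonnegative for $|U_s|>\eta$ and equals $-\varepsilon$ for $|U_s|<\eta$. The derivative of $J$ with respect to $y$ at $y=0$ is at least

$$-\varepsilon\sqrt{\pi/2}+\bigl(1-O(\eta\log a)\bigr)\sqrt{2/\pi}\,e^{-s_0}\ge0,$$

so the local time terms in the Itô-Tanaka formula are nonnegative. The expected time spent in $[-\eta,\eta]$ is $O(\eta s_0)=o(1)$. Thus, if $s^*$ is the value of $s$ at which a given rule stops,

$$E(\ell;\,s^*\le s_0)\ge E\bigl(J(s_0,U_{s_0});\,s^*\le s_0\bigr)-o(\varepsilon).$$

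The same inequality holds on $\{s^*>s_0\}$. If the rule stops at $t=0$ or with $|U|>\eta$, this follows from $J\le1$. For the remaining case, put $F(u)=q'(0)|u|-q(|u|)$. Concavity of $Q$ and $q$ gives

$$J(s_0,u)\le\varepsilon\bigl[s_0+F(u)+o(1)|u|\bigr].$$

The function $F$ is twice continuously differentiable, $0\le F\le C|u|$, and $F''-uF'=1-q'(0)|u|\le1$. Hence, given a stop at $s^*>s_0$ with $|U_{s^*}|\le\eta$, the conditional mean of $J(s_0,U_{s_0})$ is at most

$$\varepsilon\bigl[\min(s^*,s_0+C)+o(1)\bigr]\le\ell_0(s^*)+o(\varepsilon).$$

Altogether,

$$E\ell\ge EJ(s_0,U_{s_0})-o(\varepsilon)=\varepsilon\bigl[s_0-\log2+1+o(1)\bigr],$$

which is the right side of (4.4).

*Conclusion.* Since $g\le P_b$, one has $1\le r(a)\le R(a,\rho_a)$. For each fixed $b$ the expected loss of $\tau_{\rho_a}$ tends to zero, so $R(a,\rho_a)\to1$. Only $b\to K$ need therefore be considered, and then $t=\rho_a$ corresponds to $s_0=\log(2/\pi\varepsilon)+o(1)$. By the two bounds, the supremum of $Eg(\tau,D_\tau)$ and its value at $\tau_{\rho_a}$ are both

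$$P_b-a^{-1}b\varphi(b)\bigl[\log(c_\gamma a)+1+o(1)\bigr].$$

For $b=K\sqrt r$, $P_b=1-2\gamma+K\varphi(K)(r-1)+O((r-1)^2)$. Lemma 1 and the definition of $R$ now give (3.2). ∎

## 5. RM with Slowly Decreasing Gains

Assume C1–C4 and C6, and change coordinates linearly so that $\Sigma=I$. The average $\bar x_n$ is asymptotically $N(\theta,\Gamma/n)$, where $\Gamma=H^{-1}(H^{-1})^T$ [13]. The iterate $x_n$ is asymptotically $N(\theta,a_nV)$, where $HV+VH^T=I$. A fixed sample size must therefore be of order $d^{-2/\kappa}$ to give precision $d$. The question is how much of the accuracy of the average can be recovered by stopping.

Let $w:\mathbb R^p\to[0,1]$ have compact support and positive integral, and let the sets $\{w>c\}$ be convex and symmetric. The *score* of a stopping time $N\le n$ is $Ew(\sqrt n(x_N-\theta))$. When $w$ is an indicator, the score is a coverage probability. With $\xi$ distributed as $N(0,\Gamma)$, put

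$$g_t(z)=Ew(z+t^{-1/2}\xi),\qquad v^*=g_1(0),\qquad\lambda=(2\pi)^{-p/2}(\det V)^{-1/2}.$$

Thus $v^*$ is the limiting score that the average would receive.

For $p\ge3$, let $G$ be the Green function of standard Brownian motion, and write $G\mu$ for the potential $G*\mu$. When $p=4$, $G(z)=1/(2\pi^2|z|^2)$. The capacity of a function $f\ge0$ is

$$\mathcal C(f)=\inf\{\mu(\mathbb R^p):\mu\ge0,\ G\mu\ge f\}.$$

**Theorem 4.** *Suppose that* C1–C4 *and* C6 *hold, with $\Sigma=I$.*

(i) *Let $p\le3$ and $m=\lceil n-n/\log n\rceil$. Let $N$ be the first $k\ge m$ with $|x_k-\bar x_m|\le n^{-1/2}/\log n$, or $n$ if that is smaller. Then $\sqrt n(x_N-\theta)$ converges in distribution to $N(0,\Gamma)$.*

(ii) *Let $p=4$. The equation*

$$v'(t)=-\lambda\,\mathcal C\bigl((g_t-v(t))^+\bigr),\qquad v(1)=0,\tag{5.1}$$

*has a unique solution on $(0,1]$. It is constant near zero, and $0<v(0)<v^*$. For each $\varepsilon>0$ there are stopping times $N\le n$, depending on the model only through $H$, whose limiting score is at least $v(0)-\varepsilon$.*

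(iii) *Let $v_p$ equal $v^*$, $v(0)$, or $0$ according as $p\le3$, $p=4$, or $p\ge5$. In the normal linear model, there are no stopping times $N\le n$ whose scores have lower limit greater than $v_p$ for every $\theta$.*

In the isotropic case, (5.1) yields a constant that depends on neither the gains nor the slope.

**Corollary.** *Let $p=4$, $\Sigma=I$, and $H=hI$. Let $u_L$ be the best limiting value of $E\min(L,n|x_N-\theta|^2)$, in the sense of Theorem 4. Then*

$$\lim_{L\to\infty}\frac{u_L}{\operatorname{tr}\Gamma}=\exp\Bigl(\frac2{\sqrt7}\arctan\sqrt7\Bigr)=2.49\ldots$$

## 6. Proof of Theorem 4

Two known facts are used. First, the sequence $(x_k-\theta)/\sqrt{a_k}$, $k\ge m$, on the time scale $\sum a_k$, converges weakly as $m\to\infty$ to the stationary solution of $dU=-HU\,dt+dW$ [11, Chapter 10]. Second, as in [13],

$$\bar x_n-\theta=-n^{-1}H^{-1}\sum_{k<n}Z_k+o_P(n^{-1/2}).\tag{6.1}$$

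Indeed, by (4.1) and summation by parts, $\sum_{k<n}(x_k-x_{k+1})/a_k=O_P(n^{\kappa/2})$, while the remainders in C2 sum to $O_P(n^{1-\kappa})$.

That visits to a small set occur at a rate equal to capacity times density is a familiar heuristic [1]. Hitting laws for stationary stochastic gradient dynamics are studied in [7]. The next two lemmas give the version needed here, which allows decreasing gains, an estimated center, and arbitrary stopping times.

Let $p\ge3$. Consider windows $m\le k\le m'$ with $m\to\infty$, $m'\le Cm$, and $T=\sum_{m\le k<m'}a_k\to\infty$. Let $d$ satisfy $d\ge a_m^{1-\iota}$ for a fixed $\iota\in(0,\frac12)$, and let $\delta=d/\sqrt{a_m}\to0$. Let $c$ be $\mathcal F_m$-measurable with $c-\theta=o_P(\sqrt{a_m})$. After $c$ is changed on an event of vanishing probability, this bound may be taken to be nonrandom. Put

$$z_k=(x_k-c)/d,\qquad\lambda_k=\lambda d^{p-2}a_k^{2-p/2},$$

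and suppose that $\sum_{m\le k<m'}\lambda_k\to\Lambda\in[0,\infty)$. Then $\delta^{p-2}T$ is bounded. Also $|z_j|\to\infty$ in probability, uniformly over nonrandom $j$ in the window.

**Lemma 2.** *Let $\mu$ be a smooth function with compact support and integral $\bar\mu$. For $m\le j\le m'$,*

$$G\mu(z_j)+\sum_{k=m}^{j-1}\bigl[(a_k/d)^2\mu(z_k)-\bar\mu\lambda_k\bigr]$$

*is the sum of a martingale starting at zero and a remainder whose maximum absolute value tends to zero in mean.*

*Proof.* Put $u_k=\delta z_k$, $s_k=a_k/a_m$, $\varrho(u)=(\delta^2+|u|^2)^{1/2}$, and $\mathcal A_s=\frac s2\nabla^2-Hu\cdot\nabla$. Suppose that $F$ vanishes for $|u|\ge2$ and that its derivatives of order $j\le3$ are $O(\varrho^{2-r-j})$, where $2<r\le p$. Then, with $\varrho=\varrho(u_k)$,

$$E[F(u_{k+1})-F(u_k)\mid\mathcal F_k]=a_k\bigl[\mathcal A_{s_k}F(u_k)+O(a_m^\iota\varrho^{-r})+o(\varrho^{1-r})+o(1)\bigr].\tag{6.2}$$

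To see this, let $|u_k|\le3$. The increment has mean $-a_k(Hu_k+o(1))$, second moment matrix $a_ks_k(I+O(\sqrt{a_m}))$, and third absolute moment $O(a_m^{3/2})$. Increments shorter than $\delta/2$ leave a Taylor remainder of mean $O(a_m^{3/2}\delta^{-1}\varrho^{-r})=O(a_m^{1+\iota}\varrho^{-r})$. Longer increments require $|Z_k|\ge a_m^{-\iota}/C$, so by C4 their contribution is smaller than any power of $a_m$. The same is true of jumps from $|u|>3$ into the support of $F$. This proves (6.2).

Let $\chi\ge0$ be a smooth cutoff, equal to 1 for $|u|\le1$ and to 0 for $|u|\ge2$. First take $r=p-\iota$ and $F=\varrho^{2-r}\chi$. Since $\nabla^2\varrho^{2-r}\le-(r-2)\iota\varrho^{-r}$, the bracket in (6.2) is at most $C-\varrho^{-r}/C$. Summation gives

$$\delta^{p-2}E\sum_ka_k\varrho(u_k)^{\iota-p}\le C\delta^{p-2}(T+\delta^{2-r})=O(1).\tag{6.3}$$

Next take $r=p$ and $F(u)=\delta^{2-p}G\mu(u/\delta)\chi(u)$. Because $a_m^\iota\varrho^{-p}\le a_m^{\iota/2}\varrho^{\iota-p}$, (6.3) shows that the errors in (6.2), summed and multiplied by $\delta^{p-2}$, tend to zero in mean. Moreover,

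$$\mathcal A_sF=-s\delta^{-p}\mu(u/\delta)+f_\delta(s,u),$$

where $|f_\delta|\le C\varrho^{1-p}$. Away from the origin, $f_\delta$ tends uniformly to $\bar\mu f$, where $f=\mathcal A_s(G\chi)$. By (6.3), the terms with $|u_k|\le\varepsilon$ contribute $O(\varepsilon^{1-\iota})$ in mean to $\delta^{p-2}\sum a_k|f_\delta(s_k,u_k)|$.

For the remaining terms, cut the window into blocks on which $\sum a_k$ is close to a large constant. Apply the Ornstein-Uhlenbeck limit to each block, and then the ergodic theorem. It follows that, in all partial sums, $f_\delta(s_k,u_k)$ may be replaced by the mean of $\bar\mu f(s_k,\cdot)$ under $N(0,s_kV)$.

As a distribution, $\mathcal A_s(G\chi)$ is $f$ minus a mass $s$ at the origin. Since $N(0,sV)$ is invariant for $\mathcal A_s$, the mean of $f$ is $s\lambda s^{-p/2}$. Finally,

$$\delta^{p-2}a_k\lambda s_k^{1-p/2}=\lambda_k,\qquad a_ks_k\delta^{-2}=(a_k/d)^2,\qquad\delta^{p-2}F(u_j)=G\mu(z_j)+O(\delta^{p-2}),$$

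and $G\mu(z_m)\to0$ in mean. ∎

Let $S$ be a finite union of closed balls. Its equilibrium measure $e_S$ is carried by $\partial S$, satisfies $Ge_S=1$ on $S$, and has mass $\operatorname{cap}S$.

**Lemma 3.** *Let $\tau$ be the first $k\ge m$ with $z_k\in S$. For continuous $\psi$, in probability,*

$$E[\psi(z_\tau);\tau<m'\mid\mathcal F_m]\to\frac{1-e^{-\Lambda\operatorname{cap}S}}{\operatorname{cap}S}\int\psi\,de_S .$$

*Proof.* It suffices to treat smooth $\psi$ with compact support. Shrink the balls slightly, and sweep the signed measure $-\frac12\nabla^2\psi$ onto their union. The resulting potential is the mean of $\psi$ at the Brownian hitting point, so it is uniformly close to $\psi$ on $\partial S$. Radial smoothing gives a smooth $\mu$, supported in the interior of $S$, with the same potential near $\partial S$. Its integral $\bar\mu=\int G\mu\,de_S$ is close to $\int\psi\,de_S$.

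By C4, the largest step of $z_k$ tends to zero in probability, so $S$ is entered near its boundary. Apply Lemma 2 at $\min(\tau,j)$ and let the approximation improve. Uniformly in $j$ and in $\Omega\in\mathcal F_m$,

$$E[\psi(z_\tau);\tau\le j,\Omega]=\int\psi\,de_S\sum_{k=m}^{j-1}\lambda_kP(\tau>k,\Omega)+o(1).$$

For $\psi=1$ on $S$, Gronwall's inequality gives

$$P(\tau>j,\Omega)=P(\Omega)\exp\Bigl(-\operatorname{cap}S\sum_{k=m}^{j-1}\lambda_k\Bigr)+o(1).$$

Substitution in the preceding equation proves the lemma. ∎

*Proof of (i).* By adjoining independent normal linear coordinates, assume $p=3$. Take $c=\bar x_m$ and $d=n^{-1/2}/\log n$. Then $\sum_{m\le k<n}\lambda_k$ has order $n^{(1-\kappa)/2}/\log^2n$, so Lemma 3 applies with $m'\le n$ and $\Lambda$ arbitrarily large. Thus $x_N-\bar x_m=o_P(n^{-1/2})$, and (6.1) completes the proof. ∎

*Proof of (ii).* The functional $\mathcal C$ is monotone and sublinear, and $\mathcal C(f)\le C\sup(1+|z|^2)f(z)$. Hence $\mathcal C((g_t-v)^+)$ is continuous on $(0,1]\times[0,\infty)$. It is nonincreasing in $v$, positive at $v=0$, and zero for $v\ge g_t(0)$. By Anderson's inequality [2] and the bound on the normal density,

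$$g_t(z)\le g_t(0)\le\min(v^*,Ct^{p/2}).\tag{6.4}$$

So solutions exist backward from $t=1$, the distance between two solutions cannot grow as $t$ decreases, and $v$ is a positive constant near zero. For $v^*/2\le v\le v^*$, the functions $(g_t-v)^+$ are supported in one ball, so their capacity is at most $C(v^*-v)$. Gronwall's inequality gives $v(0)<v^*$.

Fix $\varepsilon>0$, and choose $t_0>0$ so that $g_t\le\varepsilon$ for $t\le t_0$. Divide $[t_0,1]$ by points $t_0<\dots<t_J=1$ with spacing $\Delta$, and define

$$\tilde v_J=\varepsilon,\qquad f_i=(g_{t_i}-\tilde v_{i+1})^+,\qquad\tilde v_i=\tilde v_{i+1}+\lambda\Delta\,\mathcal C(f_i).\tag{6.5}$$

This is Euler's method. As $\Delta\to0$, $\tilde v_0$ tends to a limit in $[v(0),v(0)+\varepsilon]$. Constants below may depend on $\varepsilon$ but not on $\Delta$. The supports of the $f_i$ lie in a fixed ball.

The following classical fact is needed [6, §2.2]. The least nonnegative superharmonic majorant of a continuous $f\ge0$ with compact support is a continuous potential $G\mu_f$, and $\mu_f$ is carried by the compact set $\{G\mu_f=f>0\}$. By minimality, $\mu_f$ has mass $\mathcal C(f)$.

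Cover this set, for $f=f_i$, by a finite union $S_i$ of balls on which $f_i>0$ and $G\mu_{f_i}\le f_i+\Delta$. Take $S_i$ empty if $f_i=0$. Since $\int G\mu_{f_i}\,de_{S_i}=\mathcal C(f_i)$,

$$\int(g_{t_i}-\tilde v_{i+1})\,de_{S_i}\ge\mathcal C(f_i)-C\Delta .\tag{6.6}$$

Put $m_i=[nt_i]$. The rule is to stop at the first $k$ such that, for some $i$,

$$m_i\le k<m_{i+1}\quad\text{and}\quad\sqrt n(x_k-\bar x_{m_i})\in S_i ,$$

and at $n$ if there is none. Here $d=n^{-1/2}$ and $\lambda_k=\lambda/n$. By Lemma 3, the conditional probability of a visit in window $i$ tends to $\pi_i=1-\exp(-\lambda\Delta\operatorname{cap}S_i)$.

The absence of a visit in a window is asymptotically independent of the increment of $n^{-1/2}\sum Z_k$ over that window, given the past. To check this, divide the window into $L$ equal parts. In one part, let $\zeta$ be the increment and $\Omega$ the event of a visit. Conditionally on the past and in the limit, $P(\Omega)=O(1/L)$ and $E|\zeta|^4=O(L^{-2})$. By Hölder's inequality, the covariance of $1_\Omega$ and $e^{\mathrm i\vartheta\cdot\zeta}$ is $O(L^{-5/4})$ for fixed $\vartheta$. Successive conditioning over the $L$ parts factors the joint transform with error $O(L^{-1/4})$, and $L$ is arbitrary.

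By (6.1), therefore, $\sqrt n(\bar x_{m_i}-\theta)$ is asymptotically $N(0,\Gamma/t_i)$ given that window $i$ is reached. By Lemma 3 it is asymptotically independent of the outcome in that window. Since $w$ is continuous almost everywhere, the limiting score is $b_0$, where $b_J=0$ and

$$b_i=(1-\pi_i)b_{i+1}+\frac{\pi_i}{\operatorname{cap}S_i}\int g_{t_i}\,de_{S_i},$$

the last term being zero if $S_i$ is empty. From (6.5) and (6.6),

$$\tilde v_i-b_i\le(1-\pi_i)(\tilde v_{i+1}-b_{i+1})+C\Delta^2 .$$

Thus $b_0\ge\tilde v_0-\varepsilon-C\Delta$. Since $\Delta$ and $\varepsilon$ are arbitrary, (ii) follows. ∎

*Proof of (iii).* Give $\theta$ the prior $N(0,\Gamma)$. The posterior given $\mathcal F_k$ is $N(\hat\theta_k,\Gamma/k)$, where

$$\hat\theta_k=k^{-1}\sum_{j<k}\bigl[x_j-H^{-1}(y_j-\alpha)\bigr].$$

The score averaged over the prior is therefore $E\Psi_N$, where $\Psi_k=g_{k/n}(\sqrt n(x_k-\hat\theta_k))$. By Fatou's lemma, it suffices to show that $\limsup E\Psi_N\le v_p$.

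For $p\le3$ this follows from (6.4), which holds in every dimension.

For $p\ge5$, stopping before $t_0n$ contributes $O(t_0^{p/2})$ by (6.4). Later stopping contributes $o(1)$, by Lemma 3 with $c=\theta$, $d=n^{-1/2}$, and $\Lambda=0$. Since $t_0$ is arbitrary, this case is proved.

For $p=4$, fix $\theta$ and use (6.5), with center $c=\hat\theta_{m_i}$ in window $i$. Smoothing $\mu_{f_i}$ and adding a small smooth mass gives a smooth $\mu\ge0$ with $G\mu\ge f_i$ and with $\bar\mu$ as close to $\mathcal C(f_i)$ as desired. Lemma 2 and optional stopping then give

$$E_\theta[f_i(z_N);m_i\le N<m_{i+1}]\le\lambda\Delta\,\mathcal C(f_i)P_\theta(N\ge m_i)+o(1).$$

The maximum of $\sqrt n|\hat\theta_k-c|$ over the window has eighth moment $O(\Delta^4)+o(1)$. It thus exceeds $\Delta^{1/4}$ with probability $O(\Delta^2)+o(1)$. When it does not,

$$(\Psi_k-\tilde v_{i+1})^+\le f_i(z_k)+C\Delta^{1/4}1_{\{|z_k|\le C\}},$$

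because, for $t\ge t_0$, $g_t(z)$ is Lipschitz in $(t,z)$ and is below $\varepsilon$ outside a fixed ball. By Lemma 3, the ball $|z|\le C$ is visited with probability $O(\Delta)+o(1)$. Hence

$$E_\theta[(\Psi_N-\tilde v_{i+1})^+;m_i\le N<m_{i+1}]\le(\tilde v_i-\tilde v_{i+1})P_\theta(N\ge m_i)+C\Delta^{5/4}+o(1).$$

Since $\Psi_n\to0$ in probability, backward induction gives

$$E_\theta(\Psi_N;N\ge m_i)\le\tilde v_iP_\theta(N\ge m_i)+C(J-i)\Delta^{5/4}+o(1).$$

Before $m_0$, $\Psi_k\le\varepsilon\le\tilde v_0$. Let $n\to\infty$, then $\Delta\to0$, and then $\varepsilon\to0$. This gives $\limsup E_\theta\Psi_N\le v(0)$ for every $\theta$. As $\Psi_N\le1$, integration over the prior completes the proof. ∎

*Proof of the Corollary.* By scaling, take $h=1$, so that $\lambda=\pi^{-2}$ and $\operatorname{tr}\Gamma=4$. For radial $f$,

$$\mathcal C(f)=2\pi^2\sup_z|z|^2f(z).$$

A point mass at the origin gives one inequality, and averaging $G\mu$ over spheres gives the other.

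Take $w=(1-|z|^2/L)^+$ and $u_L(t)=L(1-v(t))$, so that $u_L=u_L(0)$. Equation (5.1) becomes

$$u_L'(t)=2\sup_z|z|^2\bigl[u_L(t)-E\min(L,|z+t^{-1/2}\xi|^2)\bigr]^+,\qquad u_L(1)=L .$$

As a function of $(t,u)$, the right side decreases, locally uniformly as $L\to\infty$, to $\frac12[(u-4/t)^+]^2$. By comparison, $u_L(t)$ increases to the solution $u$ of the limiting equation with $u(1-)=\infty$. For large $L$, all of these functions are constant on a common neighborhood of zero.

The substitution $u=4(1+y)/t$ gives $ty'=1+y+2y^2$ while $y>0$. So $y$ vanishes at the point $t_*$ given by

$$\log\frac1{t_*}=\int_0^\infty\frac{dy}{1+y+2y^2}=\frac2{\sqrt7}\arctan\sqrt7 ,$$

and $u(0)=4/t_*$. ∎
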